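\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\title{Isoperimetric upper bounds for the vector Laplacian\\ and the role of the genus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that when the volume and the perimeter of a cavity are constrained at the same time, the largest possible size of its Maxwell eigenvalues is governed by the genus. In genus zero we prove analogs of the planar inequalities of Payne--Weinberger and of P\'olya, the first being an equality only for balls. For large genus $g$, the supremum of the first eigenvalue grows like $g^{2/3}$ up to a logarithm.
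\end{abstract}

\section{Introduction}

By a \emph{cavity} we mean a bounded Lipschitz domain $\Omega\subset\R^3$ with connected boundary. Its electromagnetic resonances are described by the problem
\begin{equation}\label{maxwell}
\begin{cases}
\curl\curl u=\lambda u &\text{in }\Omega,\\
\dive u=0 &\text{in }\Omega,\\
u\times\nu=0 &\text{on }\partial\Omega,
\end{cases}
\end{equation}
where $\nu$ is the exterior unit normal. We write $0<\lambda_1^\Omega\le\lambda_2^\Omega\le\dots$ for the eigenvalues, repeated according to multiplicity. We set $V=|\Omega|$ and $P=|\partial\Omega|$, and denote by $g$ the genus of $\partial\Omega$, that is, the first Betti number of $\Omega$. Simply connected cavities have $g=0$.

Krej\v{c}i\v{r}\'{\i}k, Lamberti and Zaccaron \cite{klz} proved that $\lambda_1^\Omega$ has infimum zero and supremum $+\infty$, both for fixed $V$ and for fixed $P$. Along their maximizing sequences the unconstrained quantity degenerates. We ask whether $\lambda_1^\Omega$ can still be large when \emph{both} quantities are controlled. The answer depends on the topology.

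Let $B$ be a ball of volume $V$. We prove that for every $k\ge1$ there is a constant $C_k$ such that all cavities of genus zero satisfy
\begin{equation}\label{pw}
\sum_{j=1}^k\lambda_j^\Omega\le\sum_{j=1}^k\lambda_j^B+C_k\,\frac{|\partial\Omega|^2-|\partial B|^2}{|\Omega|^2},
\end{equation}
with equality only for balls, see Theorem~\ref{thm:ball}. In the same class, Theorem~\ref{thm:polya} gives the explicit bound
\begin{equation}\label{polya}
\lambda_1^\Omega\le\frac{3\pi^2}{16}\,\frac{|\partial\Omega|^2}{|\Omega|^2}.
\end{equation}
For arbitrary genus we show in Theorem~\ref{thm:weyl} that
\begin{equation}\label{weyl}
(\lambda_k^\Omega)^{1/4}<\left(\frac{3\pi^2(k+g)}{|\Omega|}\right)^{1/6}+18\left(\frac{|\partial\Omega|}{|\Omega|}\right)^{1/2},
\end{equation}
where $3\pi^2$ is the constant of Weyl's law. The genus cannot be removed from \eqref{weyl}, and its exponent is optimal: there are cavities of unit volume, perimeter at most $8$ and genus at most $g$ with $\lambda_1^\Omega\ge c\,g^{2/3}/\log(2+g)$, see Theorem~\ref{thm:sharp}. We do not close this logarithmic gap, and our constants $C_k$ are not explicit.

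The ball is known to be critical for the elementary symmetric functions of the eigenvalues that split from a multiple one \cite{lz}, although it neither minimizes nor maximizes $\lambda_1^\Omega$ under either constraint \cite{klz}. By \eqref{pw} it does solve a global problem: among cavities of genus zero and given volume, it is the unique maximizer of $\lambda_1^\Omega+\dots+\lambda_k^\Omega-C_kP^2/V^2$.

The scalar models for \eqref{pw} and \eqref{polya} are the inequalities of Payne and Weinberger \cite{pw} and of P\'olya \cite{polya} for the first Dirichlet eigenvalue of a simply connected plane domain. They extend to convex bodies, see \cite{bnt} for the former; a local version for Lipschitz perturbations of the ball is in \cite{prunier}. However, for the Dirichlet Laplacian both are false among simply connected domains of $\R^3$, see Remark~\ref{rem:needles}. Hence our bounds do not follow from the comparisons between Maxwell and Dirichlet eigenvalues in \cite{roh,fm}. For convex cavities that route gives \eqref{polya} with the larger constant $\pi^2/4$, and Savo \cite{savo} determined $\lambda_1^\Omega$ up to universal factors. The recent work following \cite{klz} concerns minimization. We refer to \cite{hmps} for the convex case, and to \cite[\S1.6]{hmps} for an account of related results of Lamberti, Provenzano and Sempio. We are not aware of earlier upper bounds for general cavities in terms of $V$, $P$ and $g$ only.

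All our upper bounds use the magnetic form of \eqref{maxwell}. Let $\mathcal S$ be the orthogonal complement of $\nabla H^1(\Omega)$ in $L^2(\Omega)^3$, and let $QH$ be the orthogonal projection of $H|_\Omega$ onto $\mathcal S$. Then $\curl QH=\curl H$ in $\Omega$ and
\begin{equation}\label{dist}
\|QH\|^2=\inf_{\varphi\in C^\infty(\R^3)}\int_\Omega|H-\nabla\varphi|^2dx.
\end{equation}
The form $\int_\Omega|\curl\Phi|^2$ on $\mathcal S\cap H(\curl,\Omega)$ defines a self-adjoint operator $\mathcal L$ in $\mathcal S$. It has compact resolvent, its kernel has dimension $g$, and $u\mapsto\curl u$ maps the eigenspaces of \eqref{maxwell} isomorphically onto its remaining eigenspaces, see \cite{abdg,picard,cd}. Thus its eigenvalues are
\begin{equation}\label{shift}
\mu_1^\Omega=\dots=\mu_g^\Omega=0,\qquad \mu_{g+k}^\Omega=\lambda_k^\Omega\quad(k\ge1).
\end{equation}
Every smooth field $H$ gives a test field $QH$, with no boundary condition to check. The difficulty is to bound \eqref{dist} from below without control of the Lipschitz character of $\Omega$. We do this for plane waves, for the eigenfields of the ball and for rigid rotations. These three estimates are independent of the topology, which enters only through \eqref{shift}.

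\section{Cavities of arbitrary genus}

In this section fields are complex valued and elements of $\mathcal S$ are extended by zero to $\R^3$. We use the plane waves $E(x)=\eta\,e^{i\xi\cdot x}$, where $\xi\ne0$ and $\eta$ is a real unit vector orthogonal to $\xi$, and we set
$$
d(E)=\int_\Omega|E-QE|^2dx=V-\|QE\|^2.
$$
Let $\sigma$ be the rotation invariant probability measure on the orthonormal pairs $(\xi/|\xi|,\eta)$, and let $dm=\pi^{-2}s^2\,ds\,d\sigma$, where $s=|\xi|$. The next theorem relies on the estimate of $d(E)$ in Lemma~\ref{lem:circles} below. Averaging over plane waves goes back to Kr\"oger \cite{kroger}, and the trace estimates are of Berezin--Lieb type, cf.\ \cite{ls}.

\begin{Thm}\label{thm:weyl}
For every cavity and every $\kappa>0$ we have
\begin{equation}\label{count}
g+\#\{k:\lambda_k^\Omega<\kappa^2\}\ge\frac{V\kappa^3}{3\pi^2}\left(1-18\sqrt{\frac{P}{V\kappa}}\right).
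\end{equation}
In particular, \eqref{weyl} holds for all $k\ge1$.
\end{Thm}

\begin{proof}
Set $h=P/V$. We may assume $\kappa>9h$, since otherwise the right-hand side of \eqref{count} is negative. Let $a(s)=\kappa^2/(\kappa^2+s^2)$ and let $G=\kappa^2(\kappa^2-\Delta)^{-1}$ on $\R^3$. Any $\Phi\in\mathcal S$ is divergence free in $\R^3$, so $\widehat\Phi(\xi)\perp\xi$, and Plancherel's theorem gives
\begin{equation}\label{planch}
\|\Phi\|^2=\int|\langle\Phi,E\rangle|^2dm,\qquad
\langle G\Phi,\Phi\rangle=\int a(s)|\langle\Phi,E\rangle|^2dm.
\end{equation}

We first compare $\mathcal L$ with $\mathcal A=QG|_{\mathcal S}$. Given $\Phi\in\mathcal S$, put $H=G\Phi$ and use $QH$ in the variational formula for the resolvent:
\begin{align*}
\langle\kappa^2(\mathcal L+\kappa^2)^{-1}\Phi,\Phi\rangle
&\ge2\operatorname{Re}\langle\Phi,QH\rangle-\|QH\|^2-\kappa^{-2}\int_\Omega|\curl H|^2\\
&\ge2\operatorname{Re}\langle\Phi,H\rangle-\int_{\R^3}\big(|H|^2+\kappa^{-2}|\nabla H|^2\big)
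=\langle\mathcal A\Phi,\Phi\rangle.
\end{align*}
Hence the positive operator $\mathcal A$ is compact, and its eigenvalues $\alpha_1\ge\alpha_2\ge\dots$ satisfy $\alpha_j\le\kappa^2/(\mu_j^\Omega+\kappa^2)$. By \eqref{shift}, the left-hand side of \eqref{count} is at least $N=\#\{j:\alpha_j>1/2\}$.

Let $(\Phi_j)$ be an orthonormal eigenbasis of $\mathcal A$ and set $R(\tau)=\sum_j(\alpha_j-\tau)_+$ for $\tau>0$. By \eqref{planch}, Jensen's inequality and $\sum_j|\langle\Phi_j,E\rangle|^2=\|QE\|^2\le V$,
\begin{equation}\label{Rupper}
R(\tau)\le V\int(a(s)-\tau)_+\,dm.
\end{equation}
On the other hand, the first identity in \eqref{planch} gives
\begin{equation}\label{Rlower}
R(\tfrac12)=\int\sum_j(\alpha_j-\tfrac12)_+|\langle\Phi_j,E\rangle|^2dm
\ge\int_{s<\kappa}\langle(G-\tfrac12)QE,QE\rangle\,dm.
\end{equation}
To estimate the last integrand, fix $E$ and put $f=1_\Omega E$, $w=f-QE$ and $T=G-a(s)$. Then $\|w\|^2=d(E)$ and $\|T\|\le1$. The operator $G$ is the convolution with $Y(y)=\kappa^2e^{-\kappa|y|}/(4\pi|y|)$, a radial probability density with $\int|y|Y=2/\kappa$. Since $GE=a(s)E$,
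$$
|Tf(x)|\le\int Y(y)\,|1_\Omega(x-y)-1_\Omega(x)|\,dy\le1.
$$
Moreover $|\Omega\triangle(\Omega+y)|\le\int_{\partial\Omega}|\nu\cdot y|$, so that $\|Tf\|_{L^1}\le P/\kappa$. Thus both $|\langle Tf,f\rangle|$ and $\|Tf\|^2$ are at most $P/\kappa$, and
$$
\langle TQE,QE\rangle\ge-|\langle Tf,f\rangle|-2\|Tf\|\|w\|-\|w\|^2\ge-\frac{2P}{\kappa}-2d(E).
$$
Therefore the last integrand in \eqref{Rlower} is at least $(a(s)-\frac12)V-\frac52d(E)-2P/\kappa$. By Lemma~\ref{lem:circles}, and since $\frac{15}4+\frac23<\frac92$,
\begin{equation}\label{Rlower2}
R(\tfrac12)\ge V\int(a(s)-\tfrac12)_+\,dm-\frac{9P\kappa^2}{2\pi^2}.
\end{equation}

Now let $0<\varepsilon<\kappa$ and $\tau=a(\kappa-\varepsilon)$, so that $\tau-\frac12\ge\varepsilon/(2\kappa)$. From \eqref{Rupper} and \eqref{Rlower2} we get
$$
(\tau-\tfrac12)N\ge R(\tfrac12)-R(\tau)\ge(\tau-\tfrac12)\frac{V(\kappa-\varepsilon)^3}{3\pi^2}-\frac{9P\kappa^2}{2\pi^2},
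$$
whence
$$
N\ge\frac{V\kappa^3}{3\pi^2}\left(1-\frac{3\varepsilon}{\kappa}-\frac{27h}{\varepsilon}\right).
$$
The choice $\varepsilon=3\sqrt{h\kappa}$ proves \eqref{count}.

Finally, let $\kappa_0=(3\pi^2(k+g)/V)^{1/3}$ and $\sqrt\kappa=\sqrt{\kappa_0}+18\sqrt h$. The right-hand side of \eqref{count} is then $V\kappa^{5/2}\kappa_0^{1/2}/(3\pi^2)>k+g$. Hence $\lambda_k^\Omega<\kappa^2$, which is \eqref{weyl}.
\end{proof}

The following lemma explains why the perimeter is the relevant quantity. A gradient has zero circulation on every circle contained in $\Omega$, and few circles meet a surface of small area.

\begin{Lem}\label{lem:circles}
For every $s=|\xi|>0$ we have $\int d(E)\,d\sigma\le3P/s$.
\end{Lem}

\begin{proof}
Choose coordinates in which $\xi=se_1$ and $\eta=e_2$. Let $p=1.841\ldots$ be the point of $(0,\infty)$ where the modulus of the Bessel function $J_1$ is maximal. Set $r=p/s$, $\gamma(\theta)=r(\cos\theta,\sin\theta,0)$ and
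$$
\mathcal CF(x)=\frac1{2\pi r}\int_0^{2\pi}F(x+\gamma(\theta))\cdot\gamma'(\theta)\,d\theta.
$$
This is a Fourier multiplier with symbol $iJ_1(r\rho)(-\zeta_2,\zeta_1,0)/\rho$, where $\rho^2=\zeta_1^2+\zeta_2^2$. Hence its $L^2$ operator norm is $J_1(p)$, and $|\mathcal CE|=J_1(p)$ everywhere.

Let $U$ be the set of points $x$ such that the circle $x+\gamma$ lies in $\Omega$. If $\varphi$ is smooth and $F=1_\Omega(E-\nabla\varphi)$, then $\mathcal CF=\mathcal CE$ on $U$. It follows that $|U|\le\|F\|^2$, and $d(E)\le V-|U|$ by \eqref{dist}.

The set $\Omega-\gamma(0)$ has measure $V$, and for each of its points $x\notin U$ the circle $x+\gamma$ meets $\partial\Omega$. The area formula for the map $(y,\theta)\mapsto y-\gamma(\theta)$ on $\partial\Omega\times[0,2\pi)$ gives
$$
\int_{\R^3}\#\{\theta:x+\gamma(\theta)\in\partial\Omega\}\,dx
=\int_{\partial\Omega}\int_0^{2\pi}|\nu\cdot\gamma'|\,d\theta=4r\int_{\partial\Omega}|\nu\times e_3|.
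$$
It also shows that, for almost every $x$, all intersections occur transversally at points where $\partial\Omega$ is differentiable. Such a circle cannot meet $\partial\Omega$ exactly once. Thus $d(E)\le2r\int_{\partial\Omega}|\nu\times e_3|$.

Under $\sigma$, the vector $e_3=\xi\times\eta/s$ is uniformly distributed on the sphere, and the mean of $|\nu\times e_3|$ is $\pi/4$. Since $\pi p/2<3$, the lemma follows.
\end{proof}

\begin{Rem}
The constant $3\pi^2$ in \eqref{weyl} cannot be lowered, as one sees by letting $k\to\infty$ in a cube. For $k=1$, the theorem says that a cavity with no eigenvalue below $\kappa^2$, where $\kappa V/P\to\infty$, must have at least $(1-o(1))V\kappa^3/(3\pi^2)$ handles. This is one handle for each mode predicted by Weyl's law.
\end{Rem}

\section{Comparison with the ball}

From now on all fields are real. We write $\hat x=x/|x|$. We need the strong isoperimetric inequality of Fusco and Julin \cite[Thm.~1.1]{fj}: if $\Omega$ has the volume of the unit ball $B$ and $\delta=P-4\pi$, then after a translation of $\Omega$
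\begin{equation}\label{FJ}
|\Omega\triangle B|^2+\int_{\partial\Omega}|\nu-\hat x|^2\le C\delta,
\end{equation}
with a universal constant $C$. Together with Lemma~\ref{lem:trace} below, it yields the following result.

\begin{Thm}\label{thm:ball}
For every $n\ge1$ there is $C_n>0$ with the following property. If $\Omega$ is a cavity of any genus and $B$ is a ball of the same volume, then
\begin{equation}\label{pwmu}
\sum_{j=1}^n\mu_j^\Omega\le\sum_{j=1}^n\lambda_j^B+C_n\,\frac{P^2-|\partial B|^2}{V^2},
\end{equation}
with equality if and only if $\Omega$ is a ball. For $g=0$ this is \eqref{pw}.
\end{Thm}

\begin{proof}
By scaling, let $B$ be the unit ball, and translate $\Omega$ so that \eqref{FJ} holds. Constants in this proof depend only on $n$. It suffices to prove the inequality: after increasing $C_n$, the equality case follows from that of the isoperimetric inequality.

We make two reductions. The map $n\mapsto\sum_{j\le n}\mu_j^\Omega$ is convex on the nonnegative integers, while $n\mapsto\sum_{j\le n}\lambda_j^B$ is affine between consecutive elements of $\{0\}\cup\{n:\lambda_n^B<\lambda_{n+1}^B\}$. So we may assume that $\lambda_n^B<\lambda_{n+1}^B$. Next, \eqref{weyl} and \eqref{shift} give $\mu_n^\Omega\le CP^2$, which proves \eqref{pwmu} when $\delta$ is bounded away from zero. So we may assume that $\delta$ is small.

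The eigenspaces of $\mathcal L$ in $B$ are spanned by fields of the form $\curl(xw)$ or $\curl\curl(xw)$, where $w$ is a spherical Bessel function $j_l(\sqrt\lambda|x|)$ times a spherical harmonic of degree $l$, see e.g.\ \cite{lz}. These fields are real analytic and divergence free in $\R^3$, and are bounded together with each of their derivatives. Let $H_1,\dots,H_n$ be eigenfields for $\lambda_1^B,\dots,\lambda_n^B$, extended in this way and orthonormal in $L^2(B)^3$. They span a sum of full eigenspaces, each of which is rotation invariant. Hence the functions
$$
F_0=\sum_{j=1}^n\big(|\curl H_j|^2-\lambda_j^B|H_j|^2\big),\qquad q=\sum_{j=1}^n(H_j\cdot\hat x)^2
$$
depend only on $r=|x|$. As functions of $r$, all of $F_0$, $q$ and $q'$ are bounded and Lipschitz. Also $q(1)=0$, because the $H_j$ are tangent to $\partial B$.

Since $\dive\hat x=2/r$ and $|\Omega|=|B|$, we have
$$
\frac12\int_{\partial\Omega}|\nu-\hat x|^2=\delta+\int_B\frac2r-\int_\Omega\frac2r
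=\delta+2\int_{\Omega\triangle B}\Big|\frac1r-1\Big|.
$$
By \eqref{FJ}, every radial function $F$ with $|F(r)-F(1)|\le C|r^{-1}-1|$ therefore satisfies
\begin{equation}\label{radial}
\Big|\int_\Omega F-\int_BF\Big|\le C\delta.
\end{equation}
As $\min\{1,|r-1|\}\le2|r^{-1}-1|$, this applies to $F_0$. It also applies to $\dive(q\hat x)=q'+2q/r$, whose integral over $B$ vanishes. Consequently
$$
\int_{\partial\Omega}q=\int_\Omega\dive(q\hat x)+\frac12\int_{\partial\Omega}q\,|\nu-\hat x|^2\le C\delta.
$$
Since $(H_j\cdot\nu)^2\le2q+C|\nu-\hat x|^2$, we get $\int_{\partial\Omega}(H_j\cdot\nu)^2\le C\delta$. Lemma~\ref{lem:trace} then gives $\int_\Omega|H_j-QH_j|^2\le C\delta$.

Consider now the matrices $M_{ij}=\langle QH_i,QH_j\rangle$ and $N_{ij}=\int_\Omega\curl H_i\cdot\curl H_j$. By orthogonality,
\begin{equation}\label{gram}
M_{ij}=\int_\Omega H_i\cdot H_j-\int_\Omega(H_i-QH_i)\cdot(H_j-QH_j)=\int_\Omega H_i\cdot H_j+O(\delta).
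\end{equation}
Let $D=\operatorname{diag}(\lambda_1^B,\dots,\lambda_n^B)$. By \eqref{FJ}, both $M-I$ and $N-D$ are $O(\sqrt\delta)$. For small $\delta$ the fields $QH_j$ are thus linearly independent, and the Rayleigh--Ritz principle gives
\begin{align*}
\sum_{j=1}^n\mu_j^\Omega\le\tr(M^{-1}N)
&=\tr D+\tr(N-D)-\tr\big((M-I)D\big)+O(\delta)\\
&=\tr D+\int_\Omega F_0-\int_BF_0+O(\delta),
\end{align*}
where we used \eqref{gram}. By \eqref{radial} the right-hand side is at most $\tr D+C\delta$. Since $\delta\le P^2-16\pi^2$, the proof is complete.
\end{proof}

Cavities with small deficit do not satisfy a uniform trace inequality. Figalli, Maggi and Pratelli \cite[\S3]{fmp} overcome this obstacle by discarding a subset of volume $O(\delta)$. The next proof adapts their idea by truncating the potential instead.

\begin{Lem}\label{lem:trace}
Let $V=4\pi/3$ and $\delta=P-4\pi$. If $H$ is smooth and divergence free in $\R^3$, then
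$$
\int_\Omega|H-QH|^2\le144\int_{\partial\Omega}(H\cdot\nu)^2+16\,\delta\sup_\Omega|H|^2.
$$
\end{Lem}

\begin{proof}
Let $\varphi\in C^\infty(\R^3)$. After adding a constant, we may assume that $0$ is a median of $\varphi$ in $\Omega$. For $t>0$ set
$$
v(t)=|\Omega\cap\{\varphi>t\}|,\quad a(t)=\mathcal H^2(\partial\Omega\cap\{\varphi>t\}),\quad b(t)=\mathcal H^2(\Omega\cap\{\varphi=t\}),
$$
and $z=v/V\le1/2$. For almost every $t$, the isoperimetric inequality for $\Omega\cap\{\varphi>t\}$ and for $\Omega\cap\{\varphi<t\}$ gives
$$
a+b\ge4\pi z^{2/3},\qquad 4\pi+\delta-a+b\ge4\pi(1-z)^{2/3}.
$$
The concave function $\frac35z^{2/3}+(1-z)^{2/3}$ is at least $1$ at $z=0$ and at $z=1/2$, hence also in between. Thus $a\le b+\delta+\frac35(a+b)$, that is, $a\le4b+\frac52\delta$. Since $v\le(a+b)/3$, we obtain
$$
a+v\le6b+4\delta.
$$

Let $t_+=\inf\{t>0:a(t)+v(t)\le8\delta\}$. Then $v(t_+)\le8\delta$ by right continuity, while $a+v\le12b$ for almost every $t\in(0,t_+)$. For $\psi=\min\{\varphi_+,t_+\}$, the coarea formula gives
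$$
\int_{\partial\Omega}\psi^2+\int_\Omega\psi^2=\int_0^{t_+}2t(a+v)\,dt\le24\int_\Omega\psi|\nabla\psi|
\le\int_\Omega\psi^2+144\int_\Omega|\nabla\psi|^2.
$$
Define $t_-$ in the same way from $-\varphi$, and let $\bar\varphi$ be the truncation of $\varphi$ at the levels $-t_-$ and $t_+$. Then $\int_{\partial\Omega}\bar\varphi^2\le144\int_\Omega|\nabla\bar\varphi|^2$. Moreover $\nabla\bar\varphi=\nabla\varphi$ in $\Omega$, except on a set of measure at most $16\delta$ where $\nabla\bar\varphi=0$. Hence
\begin{align*}
\int_\Omega|H-\nabla\varphi|^2+16\delta\sup_\Omega|H|^2
&\ge\int_\Omega|H-\nabla\bar\varphi|^2\\
&=\int_\Omega|H|^2-2\int_{\partial\Omega}\bar\varphi\,H\cdot\nu+\int_\Omega|\nabla\bar\varphi|^2\\
&\ge\int_\Omega|H|^2-144\int_{\partial\Omega}(H\cdot\nu)^2.
\end{align*}
We conclude by taking the infimum over $\varphi$ and using \eqref{dist}.
\end{proof}

\section{Cavities of genus zero}

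For the first eigenvalue, a small explicit constant can be obtained by slicing. The slices may have any number of holes, and Lemma~\ref{lem:plane} below is designed to allow this.

\begin{Thm}\label{thm:polya}
If $\Omega$ is a cavity of genus zero, then for every unit vector $e$
\begin{equation}\label{direction}
\lambda_1^\Omega\le3\left(\frac1V\int_{\partial\Omega}|\nu\times e|\right)^2.
\end{equation}
In particular, \eqref{polya} holds.
\end{Thm}

\begin{proof}
Take $e=e_3$ and $H=\frac12(-x_2,x_1,0)$, so that $\curl H=e_3$. We claim that for every $\varphi\in C^\infty(\R^3)$
\begin{equation}\label{rot}
|\Omega|^3\le3\left(\int_{\partial\Omega}|\nu\times e_3|\right)^2\int_\Omega|H-\nabla\varphi|^2.
\end{equation}
Suppose first that $\Omega$ is any bounded open set with smooth boundary. By Sard's theorem almost every horizontal slice is smooth. Let $A(x_3)$ and $L(x_3)$ be its area and perimeter. Integrating over the nonempty slices, Lemma~\ref{lem:plane} and H\"older's inequality give
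$$
\int_\Omega|H-\nabla\varphi|^2\ge\int\frac{A^3}{3L^2}\,dx_3\ge\frac{(\int A\,dx_3)^3}{3(\int L\,dx_3)^2}.
$$
This is \eqref{rot}, since $\int L\,dx_3=\int_{\partial\Omega}|\nu\times e_3|$ by the coarea formula.

A cavity is the $L^1$ limit of uniformly bounded smooth open sets whose perimeters converge to $P$. The integrals of $|\nu\times e_3|$ then converge too, by Reshetnyak's continuity theorem, see \cite[Thms.~3.42 and 2.39]{afp}. So \eqref{rot} holds for all cavities.

If $g=0$, then $\lambda_1^\Omega\|QH\|^2\le\int_\Omega|\curl H|^2=V$ by \eqref{shift}. Together with \eqref{dist} and \eqref{rot}, this proves \eqref{direction}. The mean of $\int_{\partial\Omega}|\nu\times e|$ over all directions $e$ is $\pi P/4$, which gives \eqref{polya}.
\end{proof}

The next lemma is a version of P\'olya's bound for the torsional rigidity \cite{polya}. We use his method of interior parallels, with a distance in which holes are crossed at no cost.

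For a closed set $F\subset\R^2$ write $F^\varepsilon=\{x:\operatorname{dist}(x,F)\le\varepsilon\}$. We use the following case of a theorem of Sz.-Nagy \cite{nagy}: \emph{if $F$ is closed and connected and has bounded complement, then $\varepsilon\mapsto|F^\varepsilon\setminus F|$ is concave on $[0,\infty)$.}

\begin{Lem}\label{lem:plane}
Let $\omega\subset\R^2$ be a nonempty bounded open set with smooth boundary, area $A$ and perimeter $L$. Then for every $\varphi\in C^\infty(\R^2)$
$$
\int_\omega\big|\tfrac12(-x_2,x_1)-\nabla\varphi\big|^2dx\ge\frac{A^3}{3L^2}.
$$
\end{Lem}

\begin{proof}
Let $K_0,\dots,K_l$ be the components of $\R^2\setminus\omega$, with $K_0$ unbounded. Let $t_i$ be the distance from $0$ to $i$ in the complete graph on $\{0,\dots,l\}$ with edge lengths $\operatorname{dist}(K_i,K_j)$. The function
$$
t(x)=\min_i\big(t_i+\operatorname{dist}(x,K_i)\big)
$$
is $1$-Lipschitz and equals $t_i$ on $K_i$. We claim that
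\begin{equation}\label{sublevel}
|\omega\cap\{t\le s\}|\le Ls\qquad\text{for all }s\ge0.
\end{equation}

The set $F(s)=\{t\le s\}=\bigcup_{t_i\le s}K_i^{s-t_i}$ is closed and has bounded complement. It is connected, because for each $j\ne0$ there is $i\ne j$ with $t_j=t_i+\operatorname{dist}(K_i,K_j)$. Set $\ell(F)=\limsup_{\varepsilon\to0^+}|F^\varepsilon\setminus F|/\varepsilon$. This quantity is subadditive under finite unions, and $\sum_i\ell(K_i)=L$. By Sz.-Nagy's theorem,
\begin{equation}\label{nagy}
\ell(F(s)^\varepsilon)\le\ell(F(s)),\qquad |F(s)^\varepsilon\setminus F(s)|\le\varepsilon\,\ell(F(s)).
\end{equation}
If no $t_i$ lies in $(s,s+\varepsilon)$, then $F(s+\varepsilon)$ is the union of $F(s)^\varepsilon$ and of the sets $K_i$ with $t_i=s+\varepsilon$. Starting from $F(0)=K_0$, induction and the first inequality in \eqref{nagy} give $\ell(F(s))\le\sum_{t_i\le s}\ell(K_i)\le L$. Since the $K_i$ do not meet $\omega$, the second inequality then gives \eqref{sublevel}.

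Now let $\rho=A/L$ and $w=\frac12\big(\rho^2-(\rho-t)_+^2\big)$. This function is nonnegative, Lipschitz, compactly supported and constant on each $K_i$. The field $\Phi=(\partial_2w,-\partial_1w)$ is divergence free in $\R^2$ and vanishes almost everywhere outside $\omega$. Integration by parts gives $\int_\omega\Phi\cdot\nabla\varphi=0$ and $\int_\omega\Phi\cdot\frac12(-x_2,x_1)=\int_{\R^2}w\ge\int_\omega w$. Using $|X|^2\ge2\Phi\cdot X-|\Phi|^2$, we see that the integral in the statement is at least
$$
\int_\omega\big(2w-|\nabla w|^2\big)\ge A\rho^2-2\int_\omega(\rho-t)_+^2.
$$
By \eqref{sublevel}, $\int_\omega(\rho-t)_+^2\le\int_0^\rho2(\rho-s)Ls\,ds=A\rho^2/3$, and the lemma follows.
\end{proof}

\begin{Rem}
For a cuboid with sides $\ell_1\ge\ell_2\ge\ell_3$ one has $\lambda_1^\Omega=\pi^2(\ell_1^{-2}+\ell_2^{-2})$, see \cite{cd}. Taking $e$ along the shortest side and letting $\ell_1\to\infty$ shows that the constant $3$ in \eqref{direction} cannot be replaced by one smaller than $\pi^2/4\approx2.47$.

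For long cylinders over the unit disk, $\lambda_1^\Omega\to p^2$ by \cite{cd}, with $p$ as in Lemma~\ref{lem:circles}, and $P/V\to2$. Hence the best constant in \eqref{polya} lies between $p^2/4\approx0.847$ and $3\pi^2/16\approx1.851$. We do not know its value. It is not attained by the ball, which gives approximately $0.836$.
\end{Rem}

\section{Wire meshes}

In this section we show that each term in \eqref{weyl} is needed. Let $\Lambda_k(V,P,g)$ be the supremum of $\lambda_k^\Omega$ over all cavities of volume $V$, perimeter at most $P$ and genus at most $g$. The constants $c,C>0$ below are universal.

For $0<r\le1/8$, let $W$ be the set of points of $\R^3$ having at least two coordinates at distance at most $r$ from $\Z$. This is a cubic mesh of square wires. For an integer $n\ge2$ set
$$
\Omega_{n,r}=(0,n)^3\setminus W.
$$
This Lipschitz polyhedron consists of $n^3$ cubic chambers joined by square windows. It retracts onto a connected graph with $n^3$ vertices and $3n^2(n-1)$ edges, so it is a cavity of genus $2n^3-3n^2+1\le2n^3$. Moreover,
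\begin{equation}\label{meshdata}
|\Omega_{n,r}|=n^3(1-2r)^2(1+4r)\ge\tfrac{27}{32}n^3,\qquad|\partial\Omega_{n,r}|\le6n^2+24rn^3.
\end{equation}
Its first eigenvalue is estimated in Lemma~\ref{lem:mesh} below.

\begin{Thm}\label{thm:sharp}
Let $k\ge1$, $g\ge0$ and $P\ge8V^{2/3}$. Then
\begin{align*}
\Lambda_k(V,P,g)&\le C\left[\frac{P^2}{V^2}+\Big(\frac kV\Big)^{2/3}+\Big(\frac gV\Big)^{2/3}\right],\\
\Lambda_k(V,P,g)&\ge c\left[\frac{P^2}{V^2}+\Big(\frac kV\Big)^{2/3}+\frac{(g/V)^{2/3}}{\log(2+gV^2/P^3)}\right].
\end{align*}
In particular, $\Lambda_1V^2/P^2$ stays bounded along a sequence of such triples $(V,P,g)$ if and only if $gV^2/P^3$ stays bounded.
\end{Thm}

\begin{proof}
The upper bound follows from \eqref{weyl}. For the lower bound we take $V=1$ and treat the three terms separately.

The cuboid with sides $\ell^{-2},\ell,\ell$, where $\ell\le1$, has perimeter $4/\ell+2\ell^2\le6/\ell$. Choose $\ell$ so that this perimeter equals $P$. Then $\lambda_1\ge\pi^2/\ell^2\ge\pi^2P^2/36$.

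For the unit cube, the explicit spectrum \cite{cd} gives $\lambda_k\ge ck^{2/3}$. This also accounts for the third term when $g<16$.

If $g\ge16$, let $n=\lfloor(g/2)^{1/3}\rfloor$ and $r=\min\{1/8,P/(192n)\}$, and rescale $\Omega_{n,r}$ to unit volume. By \eqref{meshdata}, the square of the scaling factor is at most $8/(7n^2)$. So the rescaled cavity has genus at most $g$ and perimeter at most $\frac87(6+P/8)\le P$. By Lemma~\ref{lem:mesh}, its first eigenvalue is at least $cn^2/\log(1/r)$. Finally, $\log(1/r)\le\log(8+192n/P)\le C\log(2+g/P^3)$.
\end{proof}

The logarithmic cutoff in the next lemma is known in physics as the plasma frequency of a wire medium \cite{pendry}. We give a proof because we need a rigorous bound, uniform in $n$, on the whole spectrum of the finite cavity.

\begin{Lem}\label{lem:mesh}
For all $n\ge2$ and $0<r\le1/8$ we have $\lambda_1^{\Omega_{n,r}}\ge c/\log(1/r)$.
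\end{Lem}

\begin{proof}
Let $u$ be a first eigenfield, extended by zero to $(0,n)^3$. Extend it to the torus $\mathbb T=(\R/2n\Z)^3$ by $u(R_ix)=-R_iu(x)$, where $R_i$ changes the sign of the $i$-th coordinate. Then $u\in H(\curl,\mathbb T)$ and $u=0$ on $W$.

We have $\int_{\mathbb T}u\cdot\nabla\chi=0$ for every $\chi\in H^1(\mathbb T)$ vanishing on $W$. Indeed, by symmetry $\chi$ may be replaced by its part that is odd in each variable, and this part restricts to an element of $H^1_0(\Omega_{n,r})$.

Using Fourier series, write $u=A-\nabla\varphi$ with $A\in H^1(\mathbb T)^3$, $\varphi\in H^1(\mathbb T)$ and $\|\nabla A\|=\|\curl u\|$. Note that $\nabla\varphi=A$ on $W$. It suffices to find $\psi\in H^1(\mathbb T)$ such that
\begin{equation}\label{goal}
\psi=\varphi\ \text{ on }W,\qquad\|A-\nabla\psi\|^2\le C\log(1/r)\|\nabla A\|^2,
\end{equation}
because the orthogonality above gives $\|u\|\le\|u+\nabla(\varphi-\psi)\|=\|A-\nabla\psi\|$.

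For each lattice point $v$, let $U_v=v+(-\frac34,\frac34)^3$ and $X_v=W\cap U_v$. The set $X_v$ is a cross made of three bars. Let $A_v$ be the mean of $A$ on $U_v$ and put $\mathcal E_v=\log(1/r)\int_{U_v}|\nabla A|^2$. Let $\ell_v$ be the affine function with gradient $A_v$ such that $f_v=\varphi-\ell_v$ has mean zero on the central cube $v+(-r,r)^3$.

On the square $(-\frac34,\frac34)^2$ one has the Sobolev inequality $\|w\|_{L^q}^2\le Cq\|w\|_{H^1}^2$ for $q\ge2$. H\"older's inequality with $q=2\log(1/r)$ yields
\begin{equation}\label{logsob}
\int_{(-r,r)^2}w^2\le Cr^2\log(1/r)\,\|w\|_{H^1}^2.
\end{equation}
Apply this to $A-A_v$ on the sections of $U_v$ orthogonal to each bar, and use Poincar\'e's inequality in $U_v$. This gives $\int_{X_v}|\nabla f_v|^2\le Cr^2\mathcal E_v$.

Each bar is convex, so it satisfies Poincar\'e's inequality with a universal constant. By the one-dimensional embedding $H^1\subset L^\infty$ along the bar, the means of $f_v$ on the bar and on the central cube differ by at most $Cr^{-1}\|\nabla f_v\|_{L^2(X_v)}$. Hence
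\begin{equation}\label{cross}
\int_{X_v}\big(f_v^2+|\nabla f_v|^2\big)\le Cr^2\mathcal E_v.
\end{equation}
The dilated crosses $r^{-1}X_v$ have Lipschitz character independent of $r$. By Stein's extension theorem \cite[Ch.~VI]{stein} and scaling, $f_v|_{X_v}$ has an extension $\tilde f_v$ with
\begin{equation}\label{ext}
\|\tilde f_v\|_{H^1(U_v)}^2\le C\int_{X_v}\big(|\nabla f_v|^2+r^{-2}f_v^2\big)\le C\mathcal E_v.
\end{equation}

Let $v,v'$ be adjacent lattice points. Poincar\'e's inequality gives $|A_v-A_{v'}|^2\le C(\mathcal E_v+\mathcal E_{v'})$. On $X_v\cap X_{v'}$, which has volume $2r^2$, we have $\ell_v-\ell_{v'}=f_{v'}-f_v$. By \eqref{cross}, it follows that $|\ell_v-\ell_{v'}|^2\le C(\mathcal E_v+\mathcal E_{v'})$ at some point of this set. Thus both the gradient and one value of the affine function $\ell_v-\ell_{v'}$ are controlled. The centers of any two overlapping cubes $U_v$ and $U_y$ are joined by at most three lattice edges, so
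\begin{equation}\label{affine}
\sup_{U_v\cap U_y}|\ell_v-\ell_y|^2\le C\sum_{|v'-y|_\infty\le1}\mathcal E_{v'}.
\end{equation}

Finally, let $(\theta_v)$ be a smooth partition of unity subordinate to $(U_v)$ with $|\nabla\theta_v|\le C$, and set $\psi=\sum_v\theta_v(\ell_v+\tilde f_v)$. Then $\psi=\varphi$ on $W$, and on each $U_y$
$$
\nabla\psi-A=\sum_v\theta_v\big(A_v-A+\nabla\tilde f_v\big)+\sum_v\big(\ell_v-\ell_y+\tilde f_v\big)\nabla\theta_v.
$$
By \eqref{ext}, \eqref{affine} and the bounded overlap of the cubes,
$$
\|A-\nabla\psi\|^2\le C\sum_v\mathcal E_v\le C\log(1/r)\|\nabla A\|^2.
$$
This proves \eqref{goal}.
\end{proof}

\begin{Rem}\label{rem:needles}
For the Dirichlet Laplacian no handles are needed. Remove from the unit cube the vertical needles of square section with side $2n^{-3}$, centered on $n^{-1}\Z^2$ and running from $x_3=0$ to $x_3=1-1/n$. The resulting cavities are simply connected, with $V\to1$ and $P\to6$. A rescaling of \eqref{logsob} in the horizontal slices, together with the one-dimensional Poincar\'e inequality in the top layer, shows that their first Dirichlet eigenvalue is at least $cn^2/\log n$. Their first Maxwell eigenvalue stays bounded by \eqref{polya}.
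\end{Rem}

\begin{thebibliography}{99}

\bibitem{afp} L. Ambrosio, N. Fusco, D. Pallara, \emph{Functions of bounded variation and free discontinuity problems}, Oxford University Press, 2000.

\bibitem{abdg} C. Amrouche, C. Bernardi, M. Dauge, V. Girault, Vector potentials in three-dimensional non-smooth domains, Math. Methods Appl. Sci. 21 (1998), 823--864.

\bibitem{bnt} B. Brandolini, C. Nitsch, C. Trombetti, An upper bound for nonlinear eigenvalues on convex domains by means of the isoperimetric deficit, Arch. Math. 94 (2010), 391--400.

\bibitem{cd} M. Costabel, M. Dauge, Maxwell eigenmodes in product domains, in \emph{Maxwell's Equations: Analysis and Numerics}, De Gruyter, 2019.

\bibitem{fm} F. Ferraresso, M. Marletta, Comparing Maxwell and Laplacian least spectral points, arXiv:2612.01234.

\bibitem{fmp} A. Figalli, F. Maggi, A. Pratelli, A mass transportation approach to quantitative isoperimetric inequalities, Invent. Math. 182 (2010), 167--211.

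\bibitem{fj} N. Fusco, V. Julin, A strong form of the quantitative isoperimetric inequality, Calc. Var. Partial Differential Equations 50 (2014), 925--937.

\bibitem{hmps} A. Henrot, I. Mazari-Fouquer, Y. Privat, D. Stantejsky, Shape optimisation of the first solenoidal Maxwell eigenvalue, arXiv:2609.21794.

\bibitem{klz} D. Krej\v{c}i\v{r}\'{\i}k, P. D. Lamberti, M. Zaccaron, A note on the failure of the Faber-Krahn inequality for the vector Laplacian, arXiv:2409.07206.

\bibitem{kroger} P. Kr\"oger, Upper bounds for the Neumann eigenvalues on a bounded domain in Euclidean space, J. Funct. Anal. 106 (1992), 353--357.

\bibitem{lz} P. D. Lamberti, M. Zaccaron, Shape sensitivity analysis for electromagnetic cavities, Math. Methods Appl. Sci. 44 (2021), 10477--10500.

\bibitem{ls} A. Laptev, Yu. Safarov, Szeg\H{o} type limit theorems, J. Funct. Anal. 138 (1996), 544--559.

\bibitem{pw} L. E. Payne, H. F. Weinberger, Some isoperimetric inequalities for membrane frequencies and torsional rigidity, J. Math. Anal. Appl. 2 (1961), 210--216.

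\bibitem{pendry} J. B. Pendry, A. J. Holden, W. J. Stewart, I. Youngs, Extremely low frequency plasmons in metallic mesostructures, Phys. Rev. Lett. 76 (1996), 4773--4776.

\bibitem{picard} R. Picard, On the boundary value problems of electro- and magnetostatics, Proc. Roy. Soc. Edinburgh Sect. A 92 (1982), 165--174.

\bibitem{polya} G. P\'olya, Two more inequalities between physical and geometrical quantities, J. Indian Math. Soc. 24 (1960), 413--419.

\bibitem{prunier} R. Prunier, Fuglede-type arguments for isoperimetric problems and applications to stability among convex shapes, arXiv:2304.12157.

\bibitem{roh} J. Rohleder, Curl curl versus Dirichlet Laplacian eigenvalues, Bull. Lond. Math. Soc. 57 (2025), 2738--2747.

\bibitem{savo} A. Savo, Hodge-Laplace eigenvalues of convex bodies, Trans. Amer. Math. Soc. 363 (2011), 1789--1804.

\bibitem{stein} E. M. Stein, \emph{Singular integrals and differentiability properties of functions}, Princeton University Press, 1970.

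\bibitem{nagy} B. Sz.-Nagy, \"Uber Parallelmengen nichtkonvexer ebener Bereiche, Acta Sci. Math. (Szeged) 20 (1959), 36--47.

\end{thebibliography}

\end{document}
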